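\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Worst-case error of simultaneous predictive classification using stratified graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simultaneous predictive classifier labels all test items jointly by maximizing the posterior probability of the labeling. For stratified graphical models it is known to agree with the marginal classifier when the training data grows and the test data stays fixed. We study how large its error can be when the test data is $\lambda$ times as large as the training data. We assume binary features, $K$ classes of equal size and correctly specified decomposable models. If the Bayes error is $\eps$, the error in the large-sample limit is at most
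\[
\min\Big\{1,\ \frac{K\log K}{K-1}\cdot\frac{\eps\lambda}{\log(1+\lambda)}\Big\},
\]
as a consequence of a finite-sample inequality. For each fixed $K$, examples with class-specific graphs on $4K+1$ features attain this bound up to a factor that tends to one as $\lambda\to\infty$, uniformly in $\eps$. In an example with two classes, four features and small $\eps$, adding one true stratum per class raises the limiting error from $\eps$ to at least $1-3\sqrt\eps$ once $\lambda$ exceeds a constant multiple of $\eps^{-1}\log(1/\eps)$.
\end{abstract}

\section{Introduction}
In many applications of supervised classification, the items awaiting a label far outnumber those that already have one. Bayesian predictive inference (Geisser, 1993) offers a principled way to use them. When the parameters of a generative model are integrated out, the unknown labels become dependent, and a \textit{simultaneous} classifier selects their most probable joint value. A \textit{marginal} classifier instead treats each test item separately. Corander et al.\ (2013) showed for conditionally independent features that the two become equivalent as the training data grows. Related results exist for Gaussian features (Cui et al., 2016) and under partition exchangeability (Amiryousefi, 2021).

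Nyman et al.\ (2016) gave each class its own dependence structure, encoded by a graphical model (GM) or a stratified graphical model (SGM). They proved that the marginal and simultaneous SGM classifiers are asymptotically equivalent, and that the same is true of the SGM and GM classifiers. Their experiments favored both simultaneous classification and the use of strata. Both theorems keep the test data fixed, which leaves open what can be guaranteed when it grows with the training data.

Some loss is to be expected. Maximizing a likelihood over hard assignments gives asymptotically biased parameter estimates (Bryant and Williamson, 1978), and Kearns et al.\ (1997) described the trade-off between fit and balance that such assignments make. Unlabeled data can also harm a misspecified generative classifier (Cozman et al., 2003), and posterior partitions can degenerate as the dimension grows (Chandra et al., 2023). The closest result in form is that of Gr\"unwald and Langford (2007), who bounded the error of Bayesian classifiers under misspecification and gave examples approaching the bound. These works do not determine the worst-case error of the simultaneous classifier under a correct model.

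Here we show that, for correctly specified decomposable SGMs and classes of equal size, the limiting error exceeds the Bayes error by a factor of order at most $\lambda/\log(1+\lambda)$, where $\lambda$ is the ratio of test to training data. We then construct examples that attain the bound, including its constant, as $\lambda\to\infty$. In these examples the dimension is fixed and the marginal classifier is asymptotically optimal. The simultaneous classifier can nevertheless mislabel almost every item, even when the classes are almost perfectly separated.

Section \ref{sec:sgm} recalls the models and their marginal likelihood. Section \ref{sec:err} defines the classifiers and states the bounds, and Section \ref{sec:ex} presents the examples. The last section contains some remarks and open questions, and the proofs are given in the Appendix.

\section{Stratified graphical models and their marginal likelihood}
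\label{sec:sgm}
We follow Nyman et al.\ (2014, 2016). Consider $d$ binary features, indexed by the nodes of a decomposable undirected graph with cliques $C$ and separators $S$.

\begin{definition}[Decomposable stratified graph]
A stratum of an edge $\{i,j\}$ is a set of outcomes of the common neighbors of $i$ and $j$, given each of which $X_i$ and $X_j$ are required to be independent. A graph together with its strata is a stratified graph (SG). It is decomposable if the graph is decomposable, no edge of a separator has a stratum, and the stratified edges of each clique share a node.
\end{definition}

The model $\M$ of an SG is the closure of the set of strictly positive distributions on $\{0,1\}^d$ that factorize over the graph and satisfy the strata. A GM is the special case with no strata.

In each clique, order the variables with the shared node last, and regard the predecessors of a variable as its parents. The strata merge parent outcomes of the last variable into groups with a common conditional distribution. Every other parent outcome is a group by itself. The conditional probabilities in a clique receive independent $\mathrm{Beta}(\alpha,\alpha)$ priors. Here $\alpha$ is $N/2$ times the fraction of parent outcomes in the group, and the equivalent sample size $N>0$ is fixed. These priors combine into a prior on the strictly positive distributions in $\M$, under which a dataset $\mathbf X$ has marginal likelihood
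\begin{equation}
\label{eq:ml}
P(\mathbf X)=\frac{\prod_C P_C(\mathbf X_C)}{\prod_S P_S(\mathbf X_S)},
\qquad
P_C(\mathbf X_C)=\prod\frac{B(s+\alpha,\,t-s+\alpha)}{B(\alpha,\alpha)}
\end{equation}
(Nyman et al., 2014). The last product runs over the variables of $C$ and their groups, $B$ is the beta function, $t$ counts the observations in the group, and $s$ counts those in which the variable equals one. The factors $P_S$ have the same form without strata.

\section{Error of the simultaneous predictive classifier}
\label{sec:err}
There are $K\ge2$ classes. Class $k$ has a decomposable SG with model $\M_k$, and the priors of different classes are independent. Throughout, the models are \textit{correctly specified}: the distribution $p_k$ of class $k$ belongs to $\M_k$. The training data contains $m$ items from each class and the test data $n$ items from each class, all independent. We write $\lambda=n/m$. The \textit{large-sample limit} keeps the SGs and distributions fixed and lets $m\to\infty$ with $n/m$ tending to a number in $(0,\infty)$, also denoted by $\lambda$.

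For a labeling $T$ of the test data, pool the training items of class $k$ with the test items that $T$ assigns to $k$. Under the uniform prior on labelings, the simultaneous score $P_{\rm sim}(T)$ is proportional to the product of the marginal likelihoods \eqref{eq:ml} of the $K$ pooled datasets. The \textit{simultaneous classifier} returns a maximizer of this score. The \textit{marginal classifier} assigns each item to the class with the largest predictive probability given the training data alone. The \textit{error} of a classifier is the expected fraction of mislabeled test items.

Nyman et al.\ (2016) approximate the maximizer by a \textit{local search}. It starts from a random labeling or from the marginal labeling, and cycles through the items, giving each its best label, until no single change increases the score.

Put $\pi(x,k)=p_k(x)/K$ and $p(x)=\sum_k\pi(x,k)$, and let $\eta(x)=\max_k\pi(x,k)/p(x)$ when $p(x)>0$. The Bayes error and its logarithmic counterpart are
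\[
\eps=\sum_x p(x)\,(1-\eta(x)),\qquad H=-\sum_x p(x)\log\eta(x).
\]
Logarithms are natural. Since $\eta\in[1/K,1]$ and $-\log$ is convex,
\begin{equation}
\label{eq:kappa}
H\le\kappa_K\,\eps,\qquad \kappa_K=\frac{K\log K}{K-1}.
\end{equation}
By \eqref{eq:ml} and the law of large numbers, the predictive probability of $x$ given the training data of class $k$ tends to $p_k(x)$ whenever $p_k(x)>0$, and hence for all $x$. The limiting error of the marginal classifier is therefore $\eps$ for every $\lambda$.

Let $D$ be the sum of $2^{|C|}$ over the cliques of all $K$ graphs, and put $\Lambda=D(d+2\log K)$.

\begin{theorem}
\label{th:upper}
For correctly specified decomposable SGMs and all $m,n\ge1$, the error of the simultaneous classifier is at most
\[
\frac{\lambda H}{\log(1+\lambda)}
+\gamma_N\,\frac{\Lambda+D\log(m+n)}{m\log(1+\lambda)}
+\sqrt{\frac\Lambda m+\frac\Lambda n},
\]
where $\gamma_N$ depends only on $N$. In the large-sample limit the upper limit of the error is at most $\lambda H/\log(1+\lambda)$. This limiting bound also holds for the local search started from the marginal labeling.
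\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

For fixed $K$ and $n\ge m$, the last two terms vanish uniformly in $n$ as soon as $D(d+\log m)=o(m)$. Our main result is that the first term cannot be improved for large $\lambda$.

\begin{definition}[Worst-case error]
Let $W_K(\eps,\lambda)$ be the supremum of the upper limit of the error of the simultaneous classifier in the large-sample limit. The supremum is taken over all $d$, all decomposable SGs, and all strictly positive $p_k\in\M_k$ with Bayes error at most $\eps$.
\end{definition}

\begin{theorem}
\label{th:sharp}
For every $K\ge2$ there are constants $\gamma_K$ and $\lambda_K$ such that, for all $\lambda\ge\lambda_K$ and $0<\eps\le1-1/K$,
\[
1-\gamma_K\frac{\log\log\lambda}{\log\lambda}
\ \le\
\frac{W_K(\eps,\lambda)}{\min\{1,\ \kappa_K\,\eps\lambda/\log(1+\lambda)\}}
\ \le\ 1 .
\]
The upper bound holds for every $\lambda>0$. The lower bound holds already for class-specific decomposable GMs with $4K+1$ features and cliques of at most $K+3$ nodes, and with the lower limit of the error in place of the upper limit.
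\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Since $W_K(\eps,\lambda)\ge\eps$, the denominator gives the order of $W_K$ for every $\lambda>0$, up to a factor depending only on $K$. The theorem also identifies how much test data is safe. For fixed $t>0$,
\[
W_K\big(\eps,\ t\,\eps^{-1}\log(1/\eps)\big)\to\min\{1,\kappa_Kt\}\qquad\text{as }\eps\to0 .
\]
The independence restrictions are responsible for this scale, even though they are true. Without them the error remains small until $\lambda$ is at least of order $\eps^{-2}\log(1/\eps)$.

\begin{theorem}
\label{th:complete}
If every class has the complete graph and no strata, then in the large-sample limit the upper limit of the error of the simultaneous classifier is at most
$\eps+(\eps+2K\lambda\eps^2)/\log(1+\lambda)$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Examples}
\label{sec:ex}
The first example has two classes and four features. In class 1, $X_3=X_4=0$, while $X_1$ and $X_2$ are independent and each equals zero with probability $q$. In class 2 the two pairs exchange roles. The classes overlap only at $0000$, so $\eps=q^2/2$. Both underlying graphs are complete, and each class has a single stratum:
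\[
\text{class 1: } X_1\perp X_2\mid X_3=X_4=0,\qquad
\text{class 2: } X_3\perp X_4\mid X_1=X_2=0 .
\]
The GM classifiers use the complete graphs without these strata.

\begin{theorem}
\label{th:four}
There are absolute constants $\eps_0,\gamma_0>0$ such that the following hold for this example in the large-sample limit whenever $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For every $\lambda$, the errors of both marginal classifiers and of the simultaneous GM classifier tend to $\eps$.
\item[(b)] If $\lambda\ge\gamma_0\,\eps^{-1}\log(1/\eps)$, the lower limit of the error of the simultaneous SGM classifier is at least $1-3\sqrt\eps$.
\item[(c)] If $\lambda\ge2/\eps$, the same lower bound holds for the local search with the SGM score, when the initial labels are independent and uniform and the test items are in uniformly random order.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
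\end{proof}

Thus neither equivalence theorem of Nyman et al.\ (2016) extends to arbitrary fixed ratios $n/m$. To see the reason, note that the class receiving the items at $0000$ would gain by doubling its probability of that outcome. Its stratum prevents this as long as it keeps its own test items. After the two classes exchange their test items, each is fitted mainly to outcomes on which its model is unrestricted. Per training item, the exchange gains an amount of order $\lambda\eps$ in the log score and costs only an amount of order $\log\lambda$.

This example does not attain the constant $\kappa_K$, because part of the gain is available through cheaper relabelings. The second example, which proves Theorem \ref{th:sharp}, rules these out.

It has a feature $Z$ and, for each $l$ modulo $K$, a block $(U_l,V_l,V'_l,F_l)$. In the graph of class $k$, each node of $\Delta_k=\{Z\}\cup\{F_l:l\ne k\}$ is adjacent to all other nodes. The remaining nodes form the following complete \textit{components}, with no edges between them:
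\[
\{F_k\},\quad\{U_k\},\quad\{V_k,V'_k\},\quad\{U_{k-1},V_{k-1},V'_{k-1}\},\quad
\text{and }\{U_l\},\{V_l\},\{V'_l\}\text{ for }l\notin\{k-1,k\}.
\]
The graph is decomposable, its cliques have at most $K+3$ nodes, and its model states that the components are mutually independent given $\Delta_k$.

The distribution $p_k\in\M_k$ depends on $\delta,q,f\in(0,1)$.
\begin{itemize}
\item With probability $1-\delta$, we have $Z=F_k=1$ and all other features are zero.
\item With probability $\delta$, we have $Z=0$, all blocks other than block $k$ are zero, and $V'_k=V_k$. The features $U_k$, $V_k$ and $F_k$ are then independent, and equal zero with probabilities $q$, $q$ and $f$.
\end{itemize}
The classes overlap only at the zero vector, which has probability $\mu=\delta fq^2$ in each of them. Hence the Bayes error is $\mu(K-1)/K$ and \eqref{eq:kappa} is an equality.

For the parameters chosen in Appendix C, the rare nonzero outcomes with $F_k=0$ can be fitted well in only two ways: they all keep their labels, or they all move from class $k$ to class $k+1$. The first choice incurs almost the full cost $\lambda H$ of the overlap. The second avoids this cost, but forces the most frequent outcome with $Z=0$ out of every class.

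\section{Discussion}
For a correctly specified model with a small Bayes error $\eps$, simultaneous classification is guaranteed to be accurate in large samples when the ratio of test to training data is small compared with $\eps^{-1}\log(1/\eps)$. Theorem \ref{th:sharp} shows that no general guarantee extends further. The failure is compatible with the Bayesian optimality of the simultaneous classifier, which refers to the probability that the entire labeling is correct. With overlapping classes and large test data that probability is negligible for every classifier.

The results also distinguish the two starting points of the local search. In the first example with $\lambda=2/\eps$, the marginal start has limiting error $O(1/\log(1/\eps))$ by Theorem \ref{th:upper}, whereas the random start mislabels almost every item.

The lower bound in Theorem \ref{th:sharp} concerns the exact maximizer and uses class-specific graphs. We have not determined whether the local search from the marginal labeling can attain it, or what the worst case is when all classes share a graph, as in the naive Bayes classifier. The exact value of $W_K$ for bounded $\lambda$ also remains open.

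\appendix

\section*{Appendix A: proof of Theorem \ref{th:upper}}
A \textit{rule} is a map $c:\{0,1\}^d\to\{1,\dots,K\}$, and we use the same letter for the labeling it induces. A Bayes rule selects a maximizer of $p_k(x)$ whenever $p(x)>0$.

\begin{lemma}
\label{lem:rule}
There is a set $\mathcal R$ of rules, depending only on the graphs, such that $\log|\mathcal R|\le\Lambda$ and every labeling whose score cannot be increased by changing one label is induced by a rule in $\mathcal R$.
\end{lemma}
\begin{proof}
Let $T$ be such a labeling. Let $\E_T$ denote expectation over the class distributions $\theta_1,\dots,\theta_K$ under the posterior given the pooled datasets. This posterior makes the classes independent and has a bounded positive density with respect to the prior.

The value $\theta_k(x)$ is at least the product of its clique marginals and at most any one of them, and under the prior each of these is a product of beta variables. Hence $\log\theta_k(x)$ is integrable and not almost surely constant. Put $h_k(x)=\E_T\log\theta_k(x)$. If an item with outcome $x$ has label $j$, changing its label to $k\ne j$ multiplies the score by $\E_T[\theta_k(x)/\theta_j(x)]$. The strict Jensen inequality gives
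\[
1\ge\E_T[\theta_k(x)/\theta_j(x)]>\exp\{h_k(x)-h_j(x)\}.
\]
Thus $j$ is the unique maximizer of $h_k(x)$ over $k$.

Each $h_k$ is a sum of functions on the cliques of class $k$. Such tuples $(h_1,\dots,h_K)$ form a linear space of dimension at most $D$. Let $\mathcal R$ consist of the corresponding rules $x\mapsto\arg\max_kh_k(x)$, with ties resolved by the smallest index. A rule is determined by the signs of $L=\binom K2 2^d$ linear forms. By the standard count of faces of a hyperplane arrangement, there are at most $\sum_{i\le D}2^i\binom Li\le(2L+1)^D\le e^\Lambda$ sign patterns.
\end{proof}

\begin{lemma}
\label{lem:regret}
For every labeling, the log marginal likelihood of the pooled datasets is at most their maximum log likelihood over $\M_1\times\dots\times\M_K$, and at least this maximum minus $\rho=\gamma'_N(\Lambda+D\log(m+n))$, where $\gamma'_N$ depends only on $N$.
\end{lemma}
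\begin{proof}
The upper bound holds because a marginal likelihood is an average of likelihoods. For the lower bound, consider a factor in \eqref{eq:ml} and put $A=\lceil\alpha\rceil$. The beta function is decreasing in both arguments, and $B(\alpha,\alpha)\le2/\alpha$ by log-convexity of the gamma function. Therefore, for every $\phi\in[0,1]$,
\[
\frac{B(s+\alpha,t-s+\alpha)}{B(\alpha,\alpha)}
\ge\frac\alpha2\,\frac{s!\,(t-s)!}{(t+2A-1)!}
\ge\frac\alpha2\,(t+2A)^{1-2A}\,\phi^s(1-\phi)^{t-s}.
\]
We have $N2^{-d}\le\alpha\le N/2$ and $t\le K(m+n)$. The coefficient on the right is thus at least $e^{-\rho/D}$ for a suitable $\gamma'_N$. A clique $C$ has fewer than $2^{|C|}$ such factors.

Let $\theta\in\M_k$ be strictly positive. Using a junction tree, write $\theta=\prod_C\theta_C/\theta_S$, where each clique $C$ is paired with a separator $S\subset C$ and the root is paired with the empty set. For any strictly positive distribution $r$ of $X_S$, the distribution $r\theta_C/\theta_S$ satisfies the strata of $C$. Indeed, no stratified edge lies in $S$, so multiplication by a function of $x_S$ preserves its conditional odds ratios. It follows that
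\[
P_C(\mathbf X_C)\ge e^{-2^{|C|}\rho/D}\prod_i r(x_{i,S})\,\frac{\theta_C(x_{i,C})}{\theta_S(x_{i,S})}.
\]
The supremum of $\prod_ir(x_{i,S})$ over $r$ is at least $P_S(\mathbf X_S)$. Multiplying over cliques and classes proves the bound for strictly positive distributions, and continuity extends it to the closed models.
\end{proof}

We now use a likelihood ratio argument of the kind familiar from minimum description length estimation (Barron and Cover, 1991), with an extra weight on the training errors. Write $(x_i,k_i)$ for the training items and $x'_i$ for the test items. Let $t(c)$ be the number of training items with $c(x_i)\ne k_i$, and define
\[
Q(c)=\int\prod_i\frac{\theta_{k_i}(x_i)}{p_{k_i}(x_i)}\ \prod_i\frac{\theta_{c(x'_i)}(x'_i)}{K\,p(x'_i)}\ d\Pi(\theta),
\]
where $\Pi$ is the prior. As a function of $c$, this is proportional to the simultaneous score. We claim that every fixed rule satisfies
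\begin{equation}
\label{eq:key}
\E\big[Q(c)\,(1+\lambda)^{t(c)}\big]\le1 .
\end{equation}

Fix $\theta$ and put $u=1-K^{-1}\sum_x\theta_{c(x)}(x)\in[0,1]$. The factor of a training item from class $k$, including its weight, has expectation at most $\sum_x\theta_k(x)(1+\lambda\mathbf 1\{c(x)\ne k\})$. The average of these numbers over $k$ is $1+\lambda u$. The factor of a test item from class $k$ has expectation $\sum_{x:p(x)>0}p_k(x)\theta_{c(x)}(x)/(Kp(x))$, and the average over $k$ is at most $1-u$. By independence and the inequality of arithmetic and geometric means, the whole product has expectation at most
\[
(1+\lambda u)^{Km}(1-u)^{Kn}\le\exp\{Ku(\lambda m-n)\}=1 .
\]
Integrating over $\theta$ proves \eqref{eq:key}.

Let $\hat c\in\mathcal R$ induce the maximizing labeling. Summing \eqref{eq:key} over $\mathcal R$ and applying Jensen's inequality gives
\[
\E\log Q(\hat c)+\log(1+\lambda)\,\E\,t(\hat c)\le\Lambda .
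\]
For any Bayes rule $c^*$, Lemma \ref{lem:regret} with $\theta_k=p_k$ gives
\begin{equation}
\label{eq:bayes}
\log Q(\hat c)\ge\log Q(c^*)\ge\sum_i\log\eta(x'_i)-\rho .
\end{equation}
The sum has expectation $-KnH$, so
\[
\frac{\E\,t(\hat c)}{Km}\le\frac{\lambda H}{\log(1+\lambda)}+\frac{\Lambda+\rho}{Km\log(1+\lambda)} .
\]
For a fixed rule, the difference between its test and training error fractions has mean zero. By Hoeffding's lemma it is sub-Gaussian with variance parameter $(1/m+1/n)/(4K)$. Its maximum over $\mathcal R$ therefore has expectation at most $\sqrt{\Lambda/m+\Lambda/n}$. This proves the finite-sample bound and its limit.

For the local search, \eqref{eq:key} and Markov's inequality show that, with probability at least $1-1/m$,
\[
\log Q(c)+t(c)\log(1+\lambda)\le\Lambda+\log m\qquad\text{for all }c\in\mathcal R .
\]
With probability tending to one, the marginal labeling is induced by a Bayes rule. The output of the search then satisfies \eqref{eq:bayes}, and it is induced by a rule in $\mathcal R$ by Lemma \ref{lem:rule}. Dividing by $Km$ and applying the law of large numbers to the finitely many rules completes the proof.
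\qed

\section*{Appendix B: the limiting score and proof of Theorem \ref{th:complete}}
For a rule $c$, put $p_c(x,k)=p(x)\mathbf 1\{c(x)=k\}$ and let $e(c)=1-\sum_x\pi(x,c(x))$ be its error. For $\theta_k\in\M_k$, write $\theta(x,k)=\theta_k(x)/K$. With $\KL$ denoting the Kullback--Leibler divergence, define
\[
\Psi(c)=\min_\theta\big\{\KL(\pi\,\|\,\theta)+\lambda\,\KL(p_c\,\|\,\theta)\big\}.
\]

\begin{lemma}
\label{lem:limit}
In the large-sample limit, the simultaneous labeling is induced by a minimizer of $\Psi$ with probability tending to one. The limit points of its error lie between the smallest and largest values of $e(c)$ over these minimizers. For each $c$, the value $\Psi(c)$ is continuous in $(p_1,\dots,p_K)$.
\end{lemma}
\begin{proof}
For a nonnegative array $w$, put $\Phi(w)=\sup_\theta\sum_{x,k}w(x,k)\log\theta(x,k)$. The supremum may be restricted to strictly positive $\theta$. Hence $\Phi$ is finite, convex and lower semicontinuous on the nonnegative orthant. Such a function on a polyhedron is continuous (Rockafellar, 1970, Theorem 10.2). We have
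\[
\Psi(c)=\sum\pi\log\pi+\lambda\sum p\log p-\Phi(\pi+\lambda p_c),
\]
which proves the last assertion. The pooled counts under $c$, divided by $Km$, converge in probability to $\pi+\lambda p_c$. By Lemma \ref{lem:regret}, the log marginal likelihood divided by $Km$ converges to $-\Psi(c)$ plus a constant independent of $c$. There are finitely many rules, so Lemma \ref{lem:rule} and the law of large numbers give the other assertions.
\end{proof}

Upper bounds on $\Psi$ come from a decomposition similar to that of Kearns et al.\ (1997), with an additional term for the training labels. Put $a=(\pi+\lambda p_c)/(1+\lambda)$ and $a_k=\sum_xa(x,k)$. The expression minimized in $\Psi(c)$ equals $G(c)+(1+\lambda)\KL(a\|\theta)$, where $G(c)=\KL(\pi\|a)+\lambda\KL(p_c\|a)$. The chain rule gives
\begin{equation}
\label{eq:dec}
\Psi(c)=G(c)+I(c)+J(c),
\end{equation}
with the nonnegative terms
\[
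I(c)=(1+\lambda)\sum_ka_k\log(Ka_k),\qquad
J(c)=(1+\lambda)\sum_ka_k\min_{\theta_k\in\M_k}\KL\big(a(\cdot\mid k)\,\|\,\theta_k\big).
\]
An outcome $x$ with conditional error $e=1-\pi(x,c(x))/p(x)$ contributes to $G(c)$ the amount
\[
p(x)\{e\log(1+\lambda)+\psi(1+\lambda-e)-\psi(1-e)\},\qquad\psi(y)=y\log(1+e/y).
\]
The function $\psi$ is nondecreasing with values in $[0,e]$. Bounding the divergence in $I(c)$ by the chi-squared divergence, we obtain
\begin{equation}
\label{eq:GI}
e(c)\log(1+\lambda)\le G(c)\le e(c)\{\log(1+\lambda)+1\},\qquad I(c)\le K\lambda\sum_k\beta_k^2,
\end{equation}
where $\beta_k=\sum_xp_c(x,k)-1/K$.

To bound $J$ we use the following fact. Suppose a binary variable is nonzero on mass at most $t$ under a measure of total mass $w\ge t$. Then its entropy under the normalized measure satisfies
\begin{equation}
\label{eq:ent}
w\cdot\text{entropy}\le t\{1+\log(w/t)\}.
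\end{equation}
This holds because the binary entropy at $y$ is at most $y(1-\log y)$, which increases on $[0,1]$.

Lower bounds on $\Psi$ use $\Psi(c)\ge\lambda\min_\theta\KL(p_c\|\theta)$ together with
\begin{equation}
\label{eq:hell}
\KL(p_c\|\theta)=\sum_{x,k}\varphi\big(p_c(x,k),\theta(x,k)\big),\qquad
\varphi(y,z)=y\log\frac yz-y+z\ge(\sqrt y-\sqrt z)^2 .
\end{equation}

To prove Theorem \ref{th:complete}, note that $J=0$ for complete graphs without strata. For a Bayes rule $c^*$, the positive parts of the $\beta_k$ sum to at most $\eps$, as do the negative parts. Hence $\sum_k\beta_k^2\le2\eps^2$. Every minimizer $c$ of $\Psi$ therefore satisfies
\[
e(c)\log(1+\lambda)\le\Psi(c)\le\Psi(c^*)\le\eps\{\log(1+\lambda)+1\}+2K\lambda\eps^2,
\]
and Lemma \ref{lem:limit} applies.
\qed

\section*{Appendix C: proof of Theorem \ref{th:sharp}}
The upper bound follows from Theorem \ref{th:upper} and \eqref{eq:kappa}. For the lower bound, use the second example of Section \ref{sec:ex} with $\ell=\log\lambda$ and
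\[
q=\ell^{-2},\qquad
f=\frac{\ell^4(\ell+\gamma\log\ell)}{\lambda\log K},\qquad
\delta=\Big(1-\frac1\ell\Big)\min\Big\{1,\frac{\kappa_K\,\eps\lambda}{\ell+\gamma\log\ell}\Big\}.
\]
The constant $\gamma$ will be chosen depending only on $K$. We take $\lambda$ large enough that $\gamma\log\ell\le\ell$ and that $q$ and $f$ are small. Constants in the $O$-notation then depend only on $K$, and not on $\gamma$ or $\eps$. With $\mu=\delta fq^2$,
\begin{equation}
\label{eq:mu}
\lambda\mu\log K=\delta(\ell+\gamma\log\ell),
\end{equation}
so the Bayes error $\mu(K-1)/K$ is strictly less than $\eps$.

Let $v_k$ be the outcome in which all of block $k$ equals one and every other feature equals zero. Then $p(v_k)=\delta(1-f)(1-q)^2/K$. We show that every minimizer of $\Psi$ mislabels all of $v_1,\dots,v_K$.

\medskip
\noindent\textit{The shifted rule.} Let $c^\circ$ assign the nonzero outcomes of class $k$ with $Z=0$ to class $k+1$, its outcome with $Z=1$ to class $k$, and the zero vector to class 1. Outcomes of probability zero are assigned arbitrarily. Then $e(c^\circ)\le\delta$ and $\sum_k\beta_k^2\le\mu^2$. By \eqref{eq:GI} and \eqref{eq:mu},
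\[
G(c^\circ)\le\delta(\ell+2),\qquad I(c^\circ)=O(\delta\ell^2/\lambda).
\]

The term of class $k$ in $J(c^\circ)$ is a sum over the outcomes of $\Delta_k$. Each contributes its mass under $\pi(\cdot,k)+\lambda p_{c^\circ}(\cdot,k)$, multiplied by the sum of the conditional entropies of the components minus their joint conditional entropy. Three outcomes of $\Delta_k$ have positive mass.
\begin{itemize}
\item When $Z=1$, all components are constant, and the contribution is zero.
\item When $Z=0$ and $F_{k-1}=1$, only the component $\{U_{k-1},V_{k-1},V'_{k-1}\}$ varies, and the contribution is again zero.
\item When all of $\Delta_k$ is zero, the mass $w$ satisfies $\delta/K\le w\le\delta/K+2\lambda\delta f=O(\delta\ell^5)$. The joint entropy is at least the entropy of $\{U_{k-1},V_{k-1},V'_{k-1}\}$. The contribution is therefore at most $w$ times the sum of the entropies of $F_k$, $U_k$ and $V_k=V'_k$. Each of these is nonzero only on mass coming from $\pi(\cdot,k)$, which totals $\delta/K$. By \eqref{eq:ent} the contribution is $O(\delta\log\ell)$.
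\end{itemize}
Consequently
\begin{equation}
\label{eq:shift}
\Psi(c^\circ)\le\delta\{\ell+O(\log\ell)\}.
\end{equation}

\medskip
\noindent\textit{Rules that label some $v_j$ correctly.} Suppose that $c(v_j)=j$. We claim that every $\theta$ in the model satisfies
\begin{equation}
\label{eq:claim}
\KL(p_c\|\theta)\ge\mu\{\log K-O(1/\ell)\}.
\end{equation}
We may assume that $\KL(p_c\|\theta)\le\mu\log K$. Call an outcome $x$ \textit{large} if $p(x)\ge\mu/(2Kq)$, and \textit{small} if $p(x)\le\mu$. By \eqref{eq:hell},
\begin{equation}
\label{eq:cells}
\theta(x,c(x))=p(x)\{1+O(1/\ell)\}\ \text{ for large }x,\qquad
\theta(x,k)=O(\mu)\ \text{ for small $x$ and all $k$}.
\end{equation}
If $x$ and $y$ agree on $\Delta_k$, and $x'$ and $y'$ are obtained by exchanging their values on some components of class $k$, then
\begin{equation}
\label{eq:exch}
\theta(x,k)\,\theta(y,k)=\theta(x',k)\,\theta(y',k).
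\end{equation}
For large $\lambda$ this implies the following restriction.
\begin{quote}
$(*)$ Such an exchange cannot turn two large outcomes labeled $k$ into two small outcomes.
\end{quote}
Otherwise the left side of \eqref{eq:exch} would be at least a constant times $\mu^2/q^2$, while the right side is $O(\mu^2)$.

Let $L_l$ consist of the three outcomes with $(U_l,V_l,V'_l)\in\{100,011,111\}$ and all other features zero. Their probabilities under $p$ are
\begin{equation}
\label{eq:light}
\frac\mu K\,\frac{1-q}{q},\qquad\frac\mu K\,\frac{1-q}{q},\qquad\frac\mu K\Big(\frac{1-q}{q}\Big)^2 .
\end{equation}
These outcomes are large and vanish on every $\Delta_k$. The outcome $v_j$ is large and vanishes on $\Delta_j$. We apply $(*)$ three times.

First, no class receives outcomes from both $L_l$ and $L_{l'}$ with $l\ne l'$. The triple $(U_l,V_l,V'_l)$ is a union of components in every class, and exchanging it would give the zero vector and an outcome of probability zero. There are $K$ sets $L_l$ and $K$ classes. Hence there is a permutation $\sigma$ such that all of $L_l$ is labeled $\sigma(l)$.

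Second, $\sigma(l)\in\{l,l+1\}$. In any other class $\{V_l\}$ is a component, and exchanging it between $100$ and $011$ gives $110$ and $001$, both of probability zero. Moreover, $\sigma(l)=l+1$ forces $\sigma(l+1)=l+2$. Thus $\sigma$ is either the identity or the cyclic shift.

Third, $\sigma$ is not the cyclic shift. Otherwise class $j$ would receive both $v_j$ and $L_{j-1}$. Exchanging the component $\{U_{j-1},V_{j-1},V'_{j-1}\}$ would then give the zero vector and an outcome of probability zero.

It follows that $\sigma$ is the identity. In class $k$, exchanging $U_k$ between the outcomes $100$ and $011$ of $L_k$ gives $111$ and the zero vector. Equations \eqref{eq:cells}, \eqref{eq:exch} and \eqref{eq:light} yield
\[
\theta(0,k)=\frac\mu K\{1+O(1/\ell)\}\qquad\text{for every }k .
\]
Keeping only the terms with $x=0$ in \eqref{eq:hell}, we get
\[
\KL(p_c\|\theta)\ge\mu\log\frac{\mu}{\theta(0,c(0))}-\mu+\sum_k\theta(0,k)\ge\mu\{\log K-O(1/\ell)\},
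\]
which is \eqref{eq:claim}.

\medskip
\noindent\textit{Comparison.} By \eqref{eq:mu} and \eqref{eq:claim}, every rule that labels some $v_j$ correctly has
\[
\Psi(c)\ge\delta\{\ell+\gamma\log\ell-O(1)\}.
\]
For $\gamma$ and then $\lambda$ sufficiently large, this strictly exceeds the bound \eqref{eq:shift}. Every minimizer of $\Psi$ therefore mislabels all $v_k$, and its error is at least
\[
\delta(1-f)(1-q)^2\ge\Big\{1-O\Big(\frac{\log\ell}{\ell}\Big)\Big\}\min\Big\{1,\frac{\kappa_K\,\eps\lambda}{\log(1+\lambda)}\Big\}.
\]

Finally, the strictly positive distributions are dense in each $\M_k$. The Bayes error and the finitely many values $\Psi(c)$ and $e(c)$ are continuous in $(p_1,\dots,p_K)$. A sufficiently small positive perturbation within the models thus keeps the Bayes error below $\eps$, preserves the strict comparison with $c^\circ$, and changes each $e(c)$ by as little as we wish. Lemma \ref{lem:limit} completes the proof.
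\qed

\section*{Appendix D: proof of Theorem \ref{th:four}}
Put $v_1=1100$, $v_2=0011$, $A=(1-q)^2$ and $\mu=q^2=2\eps$. Under $p$, each $v_k$ has probability $A/2$, each outcome with a single one has probability $q(1-q)/2$, and $0000$ has probability $\mu$. Mislabeling both $v_1$ and $v_2$ gives error at least $A\ge1-2q\ge1-3\sqrt\eps$. Throughout, $q$ is sufficiently small and the constants in the $O$-notation are absolute.

\medskip
\noindent\textit{Part (a).} The marginal classifiers were treated in Section \ref{sec:err}. For the simultaneous GM classifier, $J=0$ in \eqref{eq:dec}. The contribution of $0000$ to $G$ does not depend on its label. Every other outcome in the support contributes zero if labeled correctly and a positive amount otherwise. Thus $G$ is minimized exactly by the Bayes rules.

The term $I$ is increasing in $|\beta_1-\beta_2|$, and
\[
\beta_1-\beta_2=iA+jq(1-q)\pm q^2
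\]
for integers $|i|\le1$ and $|j|\le2$. The absolute value is smallest when $i=j=0$, which holds for the Bayes rules. They are therefore the minimizers of $\Psi$, and Lemma \ref{lem:limit} applies.

\medskip
\noindent\textit{Part (b).} Let $c^\circ$ give the wrong label to all six nonzero outcomes in the support, and label 1 to $0000$. By \eqref{eq:GI}, $G(c^\circ)\le\log(1+\lambda)+1$ and $I(c^\circ)\le2\lambda\mu^2$.

The term of class 1 in $J(c^\circ)$ is the mass of the context $X_3=X_4=0$ under $\pi(\cdot,1)+\lambda p_{c^\circ}(\cdot,1)$, multiplied by the mutual information of $X_1$ and $X_2$ in that context. This mass lies between $1/2$ and $1/2+\lambda\mu$, and $X_1$ is nonzero on mass at most $1/2$. By \eqref{eq:ent} the term is at most $\{1+\log(1+2\lambda\mu)\}/2$, and the same bound holds for class 2. Hence
\[
\Psi(c^\circ)\le2\log(1+\lambda)+2+2\lambda\mu^2<\lambda\mu/20
\]
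if $\gamma_0$ is large and $\eps_0$ is small.

For a minimizer $c$ there is consequently a $\theta$ in the model with $\KL(p_c\|\theta)<\mu/20$. If $c(v_1)=c(v_2)=k$, then \eqref{eq:hell} gives $\theta(v_1,k)+\theta(v_2,k)\ge1-O(q)$. This is impossible, since $\sum_x\theta(x,k)=1/2$.

Suppose that $v_1$ and $v_2$ are both labeled correctly, and by symmetry that $c(0000)=1$. By \eqref{eq:hell}, $\theta(v_1,1)\ge(A/2)(1-O(q))$, while $\theta(1000,1)$ and $\theta(0100,1)$ are at most $\tfrac12q(1-q)(1+O(\sqrt q))$. The stratum of class 1 gives
\[
\theta(0000,1)=\frac{\theta(1000,1)\,\theta(0100,1)}{\theta(v_1,1)}\le\frac\mu2\{1+O(\sqrt q)\}.
\]
Since $p_c(0000,1)=\mu$, \eqref{eq:hell} yields $\KL(p_c\|\theta)\ge\mu\{1-2^{-1/2}-O(\sqrt q)\}^2>\mu/20$, a contradiction. Every minimizer therefore mislabels both $v_1$ and $v_2$, and Lemma \ref{lem:limit} applies.

\medskip
\noindent\textit{Part (c).} Put $r=1/\lambda\le q^2/4$ and divide all counts by $n$. Let $s\in[0,1]$ be the completed fraction of the first cycle, with $s=1$ in later cycles. By the Glivenko--Cantelli theorem, the items visited so far that have outcome $x$ and initial label $k$ have count $sp(x)+o(1)$, uniformly in $s$ and in probability. We omit such $o(1)$ terms below.

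We show by induction that every visit to an item with outcome $v_1$ or $v_2$ gives it the wrong label. Suppose this has held so far. Whatever labels the other visited items have received, the pooled counts of class 1 at $1100$, $1000$, $0100$ and $0000$ are
\[
y_{11}=A\Big(r+\frac{1-s}2\Big),\qquad
y_{10},\,y_{01}=q(1-q)\Big(r+\frac12\Big)+O(qs),\qquad
y_{00}=q^2(r+1)+O(q^2s).
\]
Let $y$ be their sum. The count of class 2 at $v_1$ is $A(1+s)/2$. Both classes have total count $1+r+O(qs)$, because the transfers of $v_1$ and $v_2$ cancel.

The search compares the predictive probabilities of the visited item given all other pooled items. Multiplied by the respective class totals, these probabilities at $v_1$ are $A(1+s)/2$ for class 2 and
\[
\frac{(y_{11}+y_{10})(y_{11}+y_{01})}{y}=y_{11}+\frac{y_{10}y_{01}-y_{11}y_{00}}{y}
\]
for class 1. At $s=0$ the last fraction equals
\[
-\frac{Aq^2}{2}\cdot\frac{r+1/2}{r+1/2+q^2/2}\le-\frac{Aq^2}{3},
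\]
and for $s\le1/2$ it differs from this value by $O(q^2s)$. For $s\le1/2$ the ratio of the class 1 probability to the class 2 probability is thus at most
\[
\frac{1-s-q^2/6+O(q^2s)}{1+s}\,\{1+O(qs)\}\le1-\frac{q^2}6 .
\]
For $s\ge1/2$ the class 1 expression is at most $y_{11}+y_{10}\le A/4+O(q)$, so the ratio is at most $1/3+O(q)$.

In both cases the ratio is bounded away from one uniformly in $s$, so the omitted terms do not affect the comparison. The item receives label 2. The argument for $v_2$ is symmetric, which completes the induction on an event of probability tending to one.
\qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Amiryousefi, A. (2021). Asymptotic supervised predictive classifiers under partition exchangeability. arXiv:2101.10950.
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \textit{IEEE Transactions on Information Theory} 37, 1034--1054.
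\item Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. \textit{Biometrika} 65, 273--281.
\item Chandra, N. K., Canale, A. and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. \textit{Journal of Machine Learning Research} 24. arXiv:2006.02700.
\item Corander, J., Cui, Y., Koski, T. and Sir\'en, J. (2013). Have I seen you before? Principles of Bayesian predictive classification revisited. \textit{Statistics and Computing} 23, 59--73.
\item Cozman, F. G., Cohen, I. and Cirelo, M. C. (2003). Semi-supervised learning of mixture models. \textit{Proceedings of the 20th International Conference on Machine Learning}.
\item Cui, Y., Sir\'en, J., Koski, T. and Corander, J. (2016). Simultaneous predictive Gaussian classifiers. \textit{Journal of Classification} 33, 73--102.
\item Geisser, S. (1993). \textit{Predictive Inference: An Introduction}. Chapman \& Hall.
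\item Gr\"unwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. \textit{Machine Learning} 66, 119--149.
\item Kearns, M., Mansour, Y. and Ng, A. Y. (1997). An information-theoretic analysis of hard and soft assignment methods for clustering. \textit{Proceedings of the 13th Conference on Uncertainty in Artificial Intelligence}.
\item Nyman, H., Pensar, J., Koski, T. and Corander, J. (2014). Stratified graphical models -- context-specific independence in graphical models. \textit{Bayesian Analysis} 9, 883--908. arXiv:1309.6415.
\item Nyman, H., Xiong, J., Pensar, J. and Corander, J. (2016). Marginal and simultaneous predictive classification using stratified graphical models. \textit{Advances in Data Analysis and Classification} 10, 305--326. arXiv:1401.8078.
\item Rockafellar, R. T. (1970). \textit{Convex Analysis}. Princeton University Press.
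\end{list}

\end{document}
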